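# A Dichotomy for Structured Fusion of Graph Laplacians: Only Pairwise Patterns Reveal Their Exceptions from Logarithmically Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured fusion regularization links $K$ graph Laplacians on $p$ nodes through a Gram matrix, whose kernel prescribes how an edge weight may vary across the graphs. The edges that break this pattern form the heterogeneity component of the networks. We determine for which Gram matrices this component can be estimated from few Gaussian graph signals when the graphs are connected but may be dense and ill conditioned. We assume that the kernel contains a positive vector and that a random spanning tree of each graph contains on average at most $S$ exceptional edges. This allows changed edges as well as rewired nodes of unbounded degree. If the range of the Gram matrix is spanned by vectors with two nonzero entries, a polynomial-time algorithm attains relative spectral accuracy $\kappa$ from $O(S^4\kappa^{-6}\log(Kp))$ signals per graph. For every other Gram matrix and every $\varepsilon>0$, there is a fixed accuracy at which all estimators need at least $p^{1-\varepsilon}$ signals for large $p$. This holds even if only one known edge can be exceptional and all graphs are expanders. First differences and Laplacian shrinkage fall on the easy side, while linear trends and additive designs fall on the hard side.

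**Index Terms**—Graph learning, structured fusion, differential networks, effective resistance, sample complexity.

## I. Introduction

Related networks are often studied in order to find out where they differ. A neuroscientist wants the connections that change at the onset of a seizure, and a geneticist wants the interactions that depart from a dose-response trend. The structure that the networks share is then a nuisance. It may be dense, and there may be far too few signals to learn it.

Yuan, Soh, Yang, Guo and Quek [1] proposed a general way to describe what the networks share. They collect the $K$ weights of a node pair $e$ into a vector $w_e$ and add $\sum_e\|Jw_e\|_2$ to a penalized likelihood. Each Gram matrix $\tilde J=J^\top J$ encodes a topological pattern, and the pairs with $Jw_e\ne0$ are its exceptions. Their error bound, however, asks for a sample size of order $\log p$ times the total number of edges. For connected graphs this is at least of order $p\log p$, whichever Gram matrix is used.

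This leaves open a basic question about the framework: *for which Gram matrices can the exceptions be estimated without learning the graphs?* We answer it for every Gram matrix whose kernel contains a positive vector. The contributions are as follows.

First, we classify all linear contrasts $\sum_k\ell_kL_k$ of the Laplacians. Call a contrast *pairwise* if it is a combination of two-term relations implied by the pattern. When the exceptions have bounded spanning-tree mass and the accuracy is small and fixed, nonzero pairwise contrasts need $\Theta(\log p)$ signals. Every other contrast needs a power of $p$ whose exponent tends to one as the accuracy is refined. There is no intermediate behavior.

Second, we give a polynomial-time algorithm for the easy side. It estimates the difference of two connected Laplacians in relative spectral norm, with no degree, eigenvalue or incoherence condition. The difference need not be sparse, because the sample size is governed by a resistance-weighted fusion penalty. The guarantee therefore covers rewired nodes, the second motivating pattern in [1, Fig. 1].

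Third, we identify the obstruction on the hard side. It is algebraic and persists for well-conditioned graphs. A hidden rearrangement of the shared structure can imitate a change proportional to $(b_k^2/\alpha_k)_k$ on one edge, for any $b$ and positive $\alpha$ in the kernel. Only pairwise patterns are closed under this operation.

Section II reviews earlier work, and Section III formulates the problem. Section IV describes the estimator, Section V states the guarantees, and Section VI applies them to specific patterns. Section VII concludes. Proofs are in the appendices.

## II. Related Work

Joint estimators of precision matrices use group or fused penalties [2], Laplacian shrinkage [3], or node-based penalties [4]. The estimator of [1] brings a general Gram matrix to the Laplacian setting. Tests for linear combinations of several precision matrices were developed in [5], assuming that the individual matrices are sparse.

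Direct estimation of the difference of two precision matrices avoids that assumption [6], [7]. These results require a sparse difference and an incoherence or irrepresentability condition. Theorem 2 removes both requirements for Laplacians, at the price of larger polynomial factors. For a single graph, Laplacian structure is known to replace conditioning assumptions [8], [9]. Our search procedure follows the forward-backward principle of [10], with a different statistic and analysis.

The closest predecessor of our lower bound is the work of Kong and Valiant [11]. They showed that estimating the unexplained variance of a $d$-dimensional linear model to accuracy $\epsilon$ takes about $d^{1-1/\log(1/\epsilon)}$ samples when the covariance is unknown and well conditioned. Our instances hide a quantity of the same kind, but they must consist of $K$ Laplacians that obey a prescribed pattern. We obtain nonnegative weights from Gremban's double cover [12]. We prove indistinguishability with the erasure comparison from the information-percolation method of Polyanskiy and Wu [13]. The closure condition on the kernel is a diagonal version of the Jordan algebra condition in Jensen's study of covariance hypotheses [14].

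**Notations:** We write $[K]=\{1,\dots,K\}$, and $\mathbf e_i$ denotes a standard basis vector. For symmetric matrices, $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. The norm $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\dagger$ is the pseudo-inverse. We set $x_\pm=\max(\pm x,0)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## III. Preliminaries and Problem Formulation

### A. Graph signals and effective resistances

Let $G_1,\dots,G_K$ be connected graphs on $[p]$. For a pair $e=\{i,j\}$, put $\chi_e=\mathbf e_i-\mathbf e_j$. The Laplacian of $G_k$ is $L_k=\sum_ew_{k,e}\chi_e\chi_e^\top$ with $w_{k,e}\ge0$. We observe $n$ independent signals from $N(0,L_k^\dagger)$ for each $k$, which is the model of [1] with known means.

The effective resistance $R_{k,e}=\chi_e^\top L_k^\dagger\chi_e$ is the variance of $x_i-x_j$. Draw a spanning tree of $G_k$ with probability proportional to the product of its weights. By Kirchhoff's theorem, it contains $e$ with probability $w_{k,e}R_{k,e}$ [15].

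Deleting one row and the matching column of $L_k$ gives a *grounded Laplacian*. This is a positive definite, diagonally dominant matrix with nonpositive off-diagonal entries. Principal submatrices and Schur complements of grounded Laplacians are again grounded Laplacians [16].

### B. Topological patterns and their exceptions

Let $\mathcal N=\ker\tilde J$ and $w_e=(w_{1,e},\dots,w_{K,e})^\top$. A pair $e$ is *exceptional* if $w_e\notin\mathcal N$. For $S\ge1$, our model consists of all $K$-tuples of connected graphs such that

$$\sum_{e\text{ exceptional}}w_{k,e}R_{k,e}\le S\qquad\text{for every }k. \tag{1}$$

Condition (1) holds if at most $S$ pairs are exceptional. It also holds if all exceptional pairs meet a set of nodes whose expected tree degrees sum to at most $S$ in each graph. In any graph, however dense, the expected tree degree averages less than two over the nodes. A rewired node can thus change arbitrarily many edges while contributing only a constant to (1).

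We assume that $\mathcal N$ contains a vector $\alpha$ with positive entries. This loses nothing when $S<p-1$. Otherwise all nonnegative vectors in $\mathcal N$ vanish at a common coordinate $k$, so every edge of $G_k$ is exceptional.

For a *contrast* $\ell\in\mathbb R^K$, write $L(\ell)=\sum_k\ell_kL_k$ and $L(|\ell|)=\sum_k|\ell_k|L_k$. As $\ell$ runs over the rows of $J$, the off-diagonal entries of $L(\ell)$ list the residuals $-Jw_e$. These matrices are the heterogeneity component. An estimate $\hat L$ is *$\kappa$-accurate* if

$$\pm\big(\hat L-L(\ell)\big)\preceq\kappa\,L(|\ell|). \tag{2}$$

With $d_i=L(|\ell|)_{ii}$, this implies the entrywise bound

$$|\hat L_{ij}-L(\ell)_{ij}|\le\kappa\sqrt{d_id_j}. \tag{3}$$

Let $n^*$ be the least $n\ge1$ for which some estimator is $\kappa$-accurate with probability at least $2/3$ throughout the model. Inverting each grounded sample covariance separately shows that $n^*\le C\kappa^{-2}(p+\log K)$.

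### C. Pairwise contrasts

A contrast is *pairwise* if it is a linear combination of vectors in the range of $\tilde J$ that have exactly two nonzero entries. The Gram matrix is *pairwise* if every vector in its range is pairwise.

Write $k\sim k'$ if $v_k/\alpha_k=v_{k'}/\alpha_{k'}$ for all $v\in\mathcal N$. The two-term vectors in the range of $\tilde J$ are exactly the nonzero multiples of $\mathbf e_k/\alpha_k-\mathbf e_{k'}/\alpha_{k'}$ with $k\sim k'$ and $k\neq k'$. Hence $\ell$ is pairwise if and only if

$$\sum_{k\in\mathcal C}\ell_k\alpha_k=0\quad\text{for every equivalence class }\mathcal C. \tag{4}$$

## IV. Estimating Pairwise Contrasts via Schur Complements

### A. The conditional discrepancy

Consider two graphs first. Put $\mathcal V=[p-1]$ and replace each signal by $(x_i-x_p)_{i\in\mathcal V}$. Its covariance is $\Sigma_k=\Theta_k^{-1}$, where $\Theta_k$ is the grounded Laplacian. For $T\subseteq\mathcal V$, define

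$$\Theta_k[T]=\big((\Sigma_k)_{TT}\big)^{-1},\quad \Delta[T]=\Theta_2[T]-\Theta_1[T],\quad A[T]=\Theta_1[T]+\Theta_2[T],$$

all padded with zeros. The matrix $\Theta_k[T]$ is a Schur complement of $\Theta_k$, and it increases with $T$ in the order $\preceq$. Our target is $\Delta=\Delta[\mathcal V]$. For $F$ disjoint from $T$, let

$$\rho(F\mid T)=\min\big\{r\ge0:\ \pm(\Delta[T\cup F]-\Delta[T])\preceq r\,A[T\cup F]\big\}.$$

This number lies in $[0,1]$. It vanishes exactly when $x_F$ has the same conditional law given $x_T$ in both graphs. Hats denote the same quantities computed from sample second moments.

### B. The algorithm

The algorithm enlarges $T$ until no four further nodes distinguish the graphs. Set $\delta_j=2^{-j}/8$ and $\theta=1/1600$.

> **Algorithm 1.** Input: $\hat\Sigma_1,\hat\Sigma_2$ and a final threshold $\delta_*=\delta_{j_*}$. Start with $T=\emptyset$.
>
> 1. Repeat until neither rule applies:
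>    - if some $v\in T$ has $\hat\rho(\{v\}\mid T\setminus\{v\})\le\theta$, remove $v$;
>    - otherwise, if some $F$ with $|F|\le4$ has $\hat\rho(F\mid T)>\delta_0$, add $F$.
> 2. For $j=1,\dots,j_*$: while some $F$ with $|F|\le4$ has $\hat\rho(F\mid T)>\delta_j$, add $F$.
> 3. Return $\hat\Delta[T]$, extended by a last row and column so that all rows sum to zero.

For a pairwise contrast, define for $k,k'$ in the same class $\mathcal C$

$$\pi_{kk'}=\frac{(\ell_k\alpha_k)_+\,(\ell_{k'}\alpha_{k'})_-}{\sum_{i\in\mathcal C}(\ell_i\alpha_i)_+},$$

with $0/0=0$. By (4),

$$L(\ell)=\sum_{k\sim k'}\pi_{kk'}\Big(\frac{L_k}{\alpha_k}-\frac{L_{k'}}{\alpha_{k'}}\Big),\qquad L(|\ell|)=\sum_{k\sim k'}\pi_{kk'}\Big(\frac{L_k}{\alpha_k}+\frac{L_{k'}}{\alpha_{k'}}\Big). \tag{5}$$

We estimate each difference in (5) by Algorithm 1, after multiplying the signals of $G_k$ by $\sqrt{\alpha_k}$.

**Remark 1:** The removals in Step 1 keep $T$ small even when an edge weight changes by an enormous factor. This is why no condition number enters the sample size.

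## V. Theoretical Guarantees

**Theorem 1 (Dichotomy).** *Suppose that $\ker\tilde J$ contains a positive vector. Let $\ell\ne0$, $S\ge1$, $p\ge5$ and $0<\kappa<1$.*

*(a) If $\ell$ is pairwise, then*
$$n^*\le CS^4\kappa^{-6}\log(Kp),$$
*and the estimator of Section IV attains this bound. If $\kappa\le1/(5K)$, then also $n^*\ge c(K\kappa)^{-2}\log p$.*

*(b) If $\ell$ is not pairwise, there is $\gamma=\gamma(\tilde J,\ell)>0$ such that, for every integer $t\ge2$ and every $\kappa\le\gamma\,25^{-t}$,*
$$Kn^*>c\left(\frac{p}{(t\log p)^2}\right)^{t/(t+1)}. \tag{6}$$
*This bound persists when only one known pair can be exceptional, only that entry must satisfy (3), and every normalized Laplacian has spectral gap at least $1/25$.*

Pairwise contrasts form a subspace. So if $\tilde J$ is not pairwise, some row of $J$ falls under (b). Hence, for fixed $\tilde J$ and $S$, *the heterogeneity component can be estimated from $O(\log p)$ signals at every fixed accuracy if and only if $\tilde J$ is pairwise.* For such a row of $J$, the proof shows that it is already hard to test whether the pattern holds exactly.

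The upper bound follows from a result on two graphs. Define

$$\sigma=\sum_e|w_{1,e}-w_{2,e}|\,\min(R_{1,e},R_{2,e}),$$

and let $\Lambda\ge1$ be the least number with $\Lambda^{-1}L_1\preceq L_2\preceq\Lambda L_1$.

**Theorem 2 (Differences of Laplacians).** *Let $G_1,G_2$ be connected and let $\kappa,\nu\in(0,1)$. Assume one of the following.*

*(i) We have $\sigma\le S$ with $S\ge1$, the threshold $\delta_*$ is the largest $\delta_j\le\kappa^2/(5000S)$, and*
$$n\ge CS^4\kappa^{-6}\log(p/\nu).$$

*(ii) The pairs whose weights differ touch at most $s$ nodes, with $s\ge2$, the threshold $\delta_*$ is the largest $\delta_j\le\kappa/(150s)$, and*
$$n\ge Cs^4\kappa^{-2}\log(2s/\kappa)\log(p/\nu).$$

*Then, with probability at least $1-\nu$, the output $\hat\Delta$ of Algorithm 1 satisfies*
$$\pm\big(\hat\Delta-(L_2-L_1)\big)\preceq\kappa(L_1+L_2),$$
*and the number of arithmetic operations is polynomial in $p$, $n$ and $\log\Lambda$.*

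The quantity $\log\Lambda$ is at most polynomial in the bit length of the weights, and it affects only the running time. For fixed $s$, the lower bound in Theorem 1(a) shows that the sample size in (ii) is optimal up to the factor $\log(2s/\kappa)$. We do not claim that the other exponents are optimal.

Theorem 2 is proved in Appendix A and Theorem 1 in Appendix B.

## VI. Examples

The classification can be read off from the kernel.

| Pattern | Kernel $\mathcal N$ | Pairwise contrasts |
|---|---|---|
| Time-varying graph lasso [1] | one positive vector and its multiples | the whole range of $\tilde J$ |
| Laplacian shrinkage [1] | vectors constant on components of the similarity graph | the whole range of $\tilde J$ |
| Second differences, $K\ge3$ | $v_k=a+bk$ | only $0$ |
| Additive two-factor design | $v_{ij}=a_i+b_j$ | only $0$ |
| Superposition $L_3=L_1+L_2$ | $(a,b,a+b)$ | only $0$ |

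The group graph lasso of [1] has $\mathcal N=\{0\}$, so it declares every edge exceptional.

The first two rows exhaust the easy patterns. Indeed, a pairwise Gram matrix has the kernel $\{v:v_k/\alpha_k\text{ is constant on each class}\}$. After rescaling the graphs, this is the kernel of a Laplacian shrinkage matrix.

One design can contain both regimes. If several graphs are recorded at each time point of a linear trend, differences between replicates are easy to estimate, while deviations from the trend are hard.

## VII. Conclusion

We have determined which structured fusion patterns reveal their exceptions from logarithmically many signals when the shared structure is unrestricted. They are the patterns generated by two-term relations. For these, exceptions of bounded spanning-tree mass can be estimated in polynomial time. For every other pattern with a positive kernel vector, one exception at a known location can require $p^{1-\varepsilon}$ signals at a sufficiently small fixed accuracy.

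We have not determined the optimal dependence on $S$. It would also be useful to know whether a resistance-weighted version of the convex program in [1] achieves the guarantee of Theorem 2.

## Appendix A: Proof of Theorem 2

We measure progress by the potential

$$\Phi(T)=\log\det\frac{(\Sigma_1+\Sigma_2)_{TT}}2-\frac12\sum_{k=1}^2\log\det(\Sigma_k)_{TT},\qquad\Phi(\emptyset)=0.$$

For disjoint $T,F$, let the law of $x_F$ given $x_T$ in graph $k$ be $N(\Gamma_kx_T,\Psi_k)$. Put

$$\Psi=\Psi_1+\Psi_2,\quad X=\Psi^{-1/2}(\Psi_1-\Psi_2)\Psi^{-1/2},\quad H=(\Gamma_1-\Gamma_2)A[T]^{-1}(\Gamma_1-\Gamma_2)^\top,$$

where $A[T]$ is inverted on $\mathbb R^T$. The following lemmas are proved in Appendix C.

**Lemma 1.** *Let $g=\Phi(T\cup F)-\Phi(T)$ and $\rho=\rho(F\mid T)$. Then*
$$g=\log\det(I+\Psi^{-1}H)-\tfrac12\log\det(I-X^2)\ \ge\ \rho^2/64. \tag{7}$$
*If $\rho\le1/4$, then $\|X\|\le\rho$ and $H\preceq6\rho^2\Psi$. If in addition $|F|=1$, then $g\le7\rho^2$.*

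**Lemma 2.** *If $\rho(F\mid T)\le\delta\le1/4$ for all $F$ with $|F|\le4$, then $\Phi(\mathcal V)-\Phi(T)\le9\sigma\delta$. If the changed pairs touch at most $s$ nodes, then also $\Phi(\mathcal V)-\Phi(T)\le17s^2\delta^2$.*

**Lemma 3.** *We have $\Phi(\mathcal V)\le\sigma(1+\log\Lambda)$. For every $T$, the numbers $g_v=\Phi(T)-\Phi(T\setminus\{v\})$ satisfy $\sum_{v\in T}(1-e^{-g_v})\le2\sigma$.*

We also use the inequality

$$|w_{1,e}-w_{2,e}|\min(R_{1,e},R_{2,e})\le w_{1,e}R_{1,e}+w_{2,e}R_{2,e}. \tag{8}$$

A tree has fewer than $s$ edges among any $s$ nodes. So in case (ii), (8) gives $\sigma\le2s$, and we put $S=2s$.

*Sampling error.* Let $\epsilon=\min(\theta,\delta_*)/8$. Let $M=\lceil C_1S/\delta_*\rceil$ in case (i) and $M=\lceil C_1s^2\log(2s/\kappa)\rceil$ in case (ii), where $C_1$ is a large absolute constant.

For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$ [17]. Our sample sizes satisfy $n\ge CM\epsilon^{-2}\log(p/\nu)$. A union bound over at most $p^M$ sets therefore gives, with probability at least $1-\nu$,

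$$(1-\epsilon)\Theta_k[T]\preceq\hat\Theta_k[T]\preceq(1+\epsilon)\Theta_k[T]\qquad(k=1,2,\ \ |T|\le M). \tag{9}$$

Assume (9), and let $|T\cup F|\le M$. The error in $\Delta[T\cup F]-\Delta[T]$ lies between $\pm2\epsilon A[T\cup F]$, and $A[T\cup F]$ is estimated within a factor $1\pm\epsilon$. Hence

$$|\hat\rho(F\mid T)-\rho(F\mid T)|\le4\epsilon\le\tfrac12\min(\theta,\delta_*). \tag{10}$$

The size bounds below show inductively that every set examined has at most $M$ elements, so (10) always applies.

*Step 1.* When no removal is available, (7) and (10) give $g_v\ge\theta^2/256$ for all $v\in T$. Lemma 3 then gives $|T|\le CS$. Additions occur only at such times, so $|T|\le CS+4$ throughout Step 1.

An addition raises $\Phi$ by at least $\delta_0^2/256$. A removal lowers it by at most $7(3\theta/2)^2\le\delta_0^2/2048$. There are at most four removals per addition, so after $a$ additions $\Phi(T)\ge a\delta_0^2/512$. Since $\Phi$ is monotone by (7), Lemma 3 bounds the number of moves by $CS(1+\log\Lambda)$.

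*Step 2.* At the start of round $j$, every $F$ with $|F|\le4$ has $\rho(F\mid T)\le2\delta_{j-1}=4\delta_j\le1/4$. Each addition in that round raises $\Phi$ by at least $\delta_j^2/256$. By Lemma 2, the round has at most $CS/\delta_j$ additions in case (i) and at most $Cs^2$ in case (ii). Summing over $j$ gives $|T|+4\le M$ if $C_1$ is large enough. Each move requires $O(p^4)$ semidefiniteness tests, which proves the bound on the running time.

*The output.* At termination, $\rho(F\mid T)\le2\delta_*$ whenever $|F|\le4$. Lemma 2 and the choice of $\delta_*$ give $\Phi(\mathcal V)-\Phi(T)\le\kappa^2/256$. By (7) with $F=\mathcal V\setminus T$,

$$\pm(\Delta-\Delta[T])\preceq\tfrac\kappa2A[\mathcal V].$$

By (9), $\pm(\hat\Delta[T]-\Delta[T])\preceq\epsilon A[\mathcal V]$, and $\epsilon\le\kappa/2$. Adding these bounds proves the claim for the grounded matrices. It extends to the $p\times p$ matrices because all of them annihilate constant vectors. ∎

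## Appendix B: Proof of Theorem 1

### A. Pairwise contrasts

If $k\sim k'$, then $L_k/\alpha_k$ and $L_{k'}/\alpha_{k'}$ have the same weight on every nonexceptional pair. The products $w_{k,e}R_{k,e}$ are unchanged by rescaling, so (1) and (8) give $\sigma\le2S$. Apply Theorem 2(i) with $\nu=1/(3K^2)$ to each difference in (5). Summing the errors with weights $\pi_{kk'}$ gives (2).

For the lower bound, let each $G_k$ be the path with all weights equal to $\alpha_k$. Choose $k_0$ maximizing $|\ell_k|\alpha_k$, and multiply one unknown edge weight of $G_{k_0}$ by $1+5K\kappa\le2$.

Evaluating (2) on indicators of initial segments of the path determines each $\ell^\top w_e$ within $2K\kappa|\ell_{k_0}|\alpha_{k_0}$. This is less than half the perturbation, so it identifies the edge. Each of the $p-1$ alternatives has Kullback–Leibler divergence at most $n(5K\kappa)^2/4$ from the unperturbed model. Fano's inequality gives $n\ge c(K\kappa)^{-2}\log p$.

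### B. All other contrasts

**Lemma 4.** *If $\ell$ is not pairwise, there are $b\in\mathcal N$ and a positive $\alpha\in\mathcal N$ with $\sum_k\ell_kb_k^2/\alpha_k\ne0$.*

Use this $\alpha$ from now on. Scale $b$ so that $\beta_k=b_k/\alpha_k$ satisfies $|\beta_k|\le1/8$, and set

$$\gamma=\frac{\big|\sum_k\ell_k\alpha_k\beta_k^2\big|}{\sum_k|\ell_k|\alpha_k}>0.$$

Suppose that the total number of signals $N=Kn\ge1$ is at most the right side of (6). Put $D=\lfloor(p-2)/(2t)\rfloor$ and $m=tD$. For small $c$, our supposition forces $p\ge8t$, and hence $D\ge p/(4t)\ge2$.

Let $B$ be the $t\times t$ tridiagonal matrix with diagonal entries $1/10$ and adjacent entries $1/20$. It is positive semidefinite and $\|B\|_\infty\le1/5$. Put $\Xi=(I+B)^{-1}$. The Neumann series, the cofactor formula and Hadamard's inequality give

$$\|I-\Xi\|_\infty\le\tfrac14,\qquad|\Xi_{1t}|=\frac{20^{1-t}}{\det(I+B)}\ge20\cdot22^{-t}. \tag{11}$$

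Let $\eta$ and $\phi_{aj}$, for $(a,j)\in[t]\times[D]$, be independent uniform signs. We call $a$ the *layer* of $(a,j)$. Define $U\in\mathbb R^{m\times t}$ by $U_{(a,j),a}=\phi_{aj}/\sqrt D$, with all other entries zero. Then $U^\top U=I$. Set

$$\Omega=(I+UBU^\top)^{-1}=I-U(I-\Xi)U^\top,\qquad f=\sqrt D\,U(\mathbf e_1+\eta\mathbf e_t),$$

and define a matrix indexed by $\{0\}\cup([t]\times[D])$:

$$W_k=\begin{pmatrix}m+2(\eta-1)\beta_k^2D\,\Xi_{1t}&-\beta_kf^\top\Omega\\-\beta_k\Omega f&\Omega\end{pmatrix}.$$

Let $L_0$ be the Laplacian on the same index set with weight $1/4$ between $0$ and every other index, and weight $|(I-\Xi)_{aa'}|/D$ between distinct indices $(a,j)$ and $(a',j')$. Take two nodes $r^+,r^-$ for each index $r$ and put

$$L_k=\frac{\alpha_k}2\begin{pmatrix}L_0+W_k&L_0-W_k\\L_0-W_k&L_0+W_k\end{pmatrix}. \tag{12}$$

Attach the remaining $p-2(m+1)<2t\le m$ nodes to $0^+$ as leaves with weight $\alpha_k$. Let $e_0=\{0^+,0^-\}$.

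**Lemma 5.** *For all values of $\eta$ and $\phi$, the following hold.*

*(i) Each $L_k$ is the Laplacian of a connected graph with normalized spectral gap at least $1/25$. The nodes $0^\pm$ have weighted degree at most $2m\alpha_k$.*

*(ii) No pair other than $e_0$ is exceptional, and*
$$w_{k,e_0}=\alpha_k\big(3m/8+(\eta-1)\beta_k^2D\,\Xi_{1t}\big).$$

*(iii) Apart from independent components whose law does not depend on $(\eta,\phi)$, a signal is equivalent to $(\mu,Z)$, where*
$$Z_{aj}=\phi_{aj}v_a/\sqrt D+\xi_{aj},\qquad v=\mu(\mathbf e_1+\eta\mathbf e_t)+\zeta. \tag{13}$$
*Here $\mu$, $\zeta\sim N(0,B)$ and $\xi\sim N(0,I)$ are independent. The variable $\mu$ is centered Gaussian, with a variance at most $1/64$ that does not depend on $(\eta,\phi)$.*

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let $t\ge2$, $tD\le p$ and*
$$1\le N\le c_0\big(D/(t\log^2p)\big)^{t/(t+1)}.$$
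*Observe $N$ samples of the form (13), independent given $(\eta,\phi)$, where the variance of $\mu$ may vary between samples. Averaged over $\phi$, the laws of the data under $\eta=1$ and $\eta=-1$ are at total variation distance less than $1/3$.*

By Lemma 5, every instance satisfies (1) with $S=1$. The $e_0$ entry of $L(\ell)$ depends only on $\eta$. By (11), its two values differ by at least

$$40\cdot22^{-t}D\gamma\sum_k|\ell_k|\alpha_k.$$

The error permitted by (3) at this entry is at most $2\kappa tD\sum_k|\ell_k|\alpha_k$. Since $\kappa\le\gamma25^{-t}$ and $t(22/25)^t<10$, this error is less than half the gap.

An estimator satisfying (3) with probability $2/3$ would therefore recover $\eta$ with probability $2/3$ under either hypothesis. For $c\le c_0/4$, this contradicts Lemma 6. ∎

## Appendix C: Proof of Lemmas

### A. Proof of Lemma 1

The Schur complement of the $T$ block in $(\Sigma_1+\Sigma_2)_{T\cup F,T\cup F}$ is

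$$\min_\Gamma\sum_{k}\big[\Psi_k+(\Gamma-\Gamma_k)(\Sigma_k)_{TT}(\Gamma-\Gamma_k)^\top\big]=\Psi+H,$$

where the minimum is in the order $\preceq$. Also, $\Psi_1$ and $\Psi_2$ equal $\frac12\Psi^{1/2}(I\pm X)\Psi^{1/2}$. These two facts give the identity in (7).

For $x\in\mathbb R^{T\cup F}$, put $y=x_F-\Gamma_1x_T$ and $z=(\Gamma_2-\Gamma_1)x_T$. Define

$$q_1=y^\top\Psi_1^{-1}y,\qquad q_2=(y-z)^\top\Psi_2^{-1}(y-z),\qquad q_0=x_T^\top A[T]x_T.$$

The quadratic forms of $\Delta[T\cup F]-\Delta[T]$ and $A[T\cup F]$ are $q_2-q_1$ and $q=q_0+q_1+q_2$, respectively. Put $h=\|\Psi^{-1/2}H\Psi^{-1/2}\|$, which equals the maximum of $z^\top\Psi^{-1}z/q_0$. Simultaneous diagonalization of $\Psi_1,\Psi_2$ shows that

$$\max_{y\ne0}\frac{|y^\top(\Psi_2^{-1}-\Psi_1^{-1})y|}{y^\top(\Psi_1^{-1}+\Psi_2^{-1})y}=\|X\|. \tag{14}$$

Suppose that $\|X\|\le1/2$, and let $q'=y^\top\Psi_2^{-1}y$. Then (14) gives $q'\le3q_1$ and $|q'-q_1|\le4\|X\|q$. Since $\Psi_2\succeq\Psi/4$,

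$$|q_2-q'|\le(z^\top\Psi_2^{-1}z)^{1/2}(\sqrt{q_2}+\sqrt{q'})\le2\sqrt{hq_0}\cdot2\sqrt q\le4\sqrt h\,q.$$

Thus $\rho\le4(\|X\|+\sqrt h)$. This also holds when $\|X\|>1/2$, because $\rho\le1$.

The identity in (7) gives $g\ge\log(1+h)+\|X\|^2/2$. If $h\ge1$, then $g\ge\log2\ge\rho^2/64$. Otherwise $g\ge(h+\|X\|^2)/2\ge\rho^2/64$.

Now let $\rho\le1/4$. Taking $x_T=0$ and using (14) gives $\|X\|\le\rho$. Next fix $x_T$, take $x=(x_T,\Gamma_1x_T)$ and $x'=(0,z)$, and put $a=z^\top\Psi_2^{-1}z$. The bilinear form of $q_2-q_1$ at $(x,x')$ equals $-a$, while $q(x)=q_0+a$ and $q(x')\le4a$. Therefore

$$a^2\le4\rho^2a(q_0+a),$$

which gives $a\le6\rho^2q_0$. Since $z^\top\Psi^{-1}z\le a$, we obtain $h\le6\rho^2$. If $|F|=1$, then $g\le h+\|X\|^2\le7\rho^2$. ∎

### B. Proof of Lemma 2

Form $\Psi_k,\Gamma_k,H$ for the full complement $T^c=\mathcal V\setminus T$. The versions of $\Psi_k$ and $H$ for smaller sets $F$ are principal submatrices of these. By Lemma 1, any $y,y'$ jointly supported on at most four nodes satisfy

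$$\begin{aligned}|y^\top(\Psi_1-\Psi_2)y'|&\le\delta\sqrt{y^\top\Psi y\cdot y'^\top\Psi y'},\\ y^\top\Psi y&\le\tfrac83\min_ky^\top\Psi_ky,\qquad y^\top Hy\le16\delta^2\min_ky^\top\Psi_ky.\end{aligned}\tag{15}$$

We have $-\log(1-x^2)\le x^2/(1-x^2)$, and the right side equals $(\lambda-1)^2/(4\lambda)$ when $x=(\lambda-1)/(\lambda+1)$. So (7) implies, for any $F$,

$$g\le\operatorname{tr}(\Psi_2^{-1}H)+\tfrac18\operatorname{tr}\big[(\Psi_2^{-1}-\Psi_1^{-1})(\Psi_1-\Psi_2)\big]. \tag{16}$$

Take $F=T^c$. Write $\Delta=\sum_ed_e\chi_e\chi_e^\top$, where $d_e=w_{2,e}-w_{1,e}$ and coordinate $p$ of $\chi_e$ is dropped. Put $r_e=\min_kR_{k,e}$, and pad $\Psi_k$ and $H$ with zeros when applying them to $\chi_e$. Conditioning reduces variance, so $\chi_e^\top\Psi_k\chi_e\le R_{k,e}$.

Since $\Psi_2^{-1}-\Psi_1^{-1}=\Delta_{T^cT^c}$, (15) bounds the second trace in (16) by

$$\sum_e|d_e|\,|\chi_e^\top(\Psi_1-\Psi_2)\chi_e|\le\tfrac83\delta\sigma.$$

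For the first trace, let $P_k=\binom{I}{\Gamma_k}$. The $T^c$ rows of $\Theta_kP_k$ vanish, so $\Psi_2^{-1}(\Gamma_1-\Gamma_2)$ consists of the $T^c$ rows of $\Delta P_1$. Using the inner product on $\mathbb R^T$ with matrix $A[T]^{-1}$, we get

$$\operatorname{tr}(\Psi_2^{-1}H)=\sum_ed_e\big\langle P_1^\top\chi_e,\ (P_1-P_2)^\top\chi_e\big\rangle.$$

By (15), the second vector has norm $(\chi_e^\top H\chi_e)^{1/2}\le4\delta\sqrt{r_e}$. Also,

$$\|P_k^\top\chi_e\|^2\le\chi_e^\top P_k(\Sigma_k)_{TT}P_k^\top\chi_e\le R_{k,e},$$

because the middle term is the variance of a conditional expectation of $\chi_e^\top x$. The triangle inequality gives $\|P_1^\top\chi_e\|\le(1+4\delta)\sqrt{r_e}\le2\sqrt{r_e}$. Hence the first trace is at most $8\delta\sigma$, and $g\le9\delta\sigma$.

For the second claim, let $F$ consist of the touched nodes in $T^c$. The rows of $\Theta_1$ and $\Theta_2$ agree outside $T\cup F$, so the remaining coordinates have the same conditional law. Thus $\Phi(\mathcal V)=\Phi(T\cup F)$.

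For this $F$, the matrix $\Psi_k^{-1}$ is a grounded Laplacian. Write it as $\sum_ew'_{k,e}\chi_e\chi_e^\top$, with $w'_{k,e}\ge0$ and each $\chi_e$ supported on at most two nodes. Taking a trace gives

$$\sum_ew'_{k,e}\,\chi_e^\top\Psi_k\chi_e=|F|\le s.$$

By (15), the first trace in (16) is at most $16s\delta^2$. The second equals

$$\sum_{e,e'}w'_{1,e}w'_{2,e'}\big(\chi_e^\top(\Psi_1-\Psi_2)\chi_{e'}\big)^2\le\tfrac{64}9s^2\delta^2.$$

Therefore $g\le17s^2\delta^2$. ∎

### C. Proof of Lemma 3

Let $x_i(T)$ be the generalized eigenvalues of $(\Delta[T],A[T])$ on $\mathbb R^T$. They lie in $(-1,1)$. By simultaneous diagonalization, they are also the generalized eigenvalues of $((\Sigma_1-\Sigma_2)_{TT},(\Sigma_1+\Sigma_2)_{TT})$.

After whitening, restriction to $T$ is an orthogonal compression, which cannot increase the Frobenius norm. Combining this with the triangle inequality for the nuclear norm gives

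$$\sum_ix_i(T)^2\le\sum_ix_i(\mathcal V)^2\le\sum_i|x_i(\mathcal V)|\le\sum_e|d_e|\,\chi_e^\top(\Theta_1+\Theta_2)^{-1}\chi_e\le\sigma. \tag{17}$$

We have $\Phi(\mathcal V)=-\frac12\sum_i\log(1-x_i(\mathcal V)^2)$ and $1-x_i(\mathcal V)^2\ge1/\Lambda$. On this range, $-\log(1-x^2)\le x^2(1+\log\Lambda)$. This proves the first claim.

Now work on $\mathbb R^T$, with $A=A[T]$ and $Y=\Delta[T]A^{-1}\Delta[T]$. Simultaneous diagonalization gives $((\Sigma_1+\Sigma_2)_{TT})^{-1}=(A-Y)/4$. Conditional variances are reciprocals of diagonal precision entries, so

$$g_v=\log\frac{2\sqrt{\Theta_1[T]_{vv}\Theta_2[T]_{vv}}}{A_{vv}-Y_{vv}}\le\log\frac{A_{vv}}{A_{vv}-Y_{vv}}.$$

Thus $1-e^{-g_v}\le Y_{vv}/A_{vv}$. Diagonal dominance gives $A\preceq2\operatorname{diag}(A)$. By (17),

$$\sum_vY_{vv}/A_{vv}\le2\operatorname{tr}(A^{-1}Y)=2\sum_ix_i(T)^2\le2\sigma.\qquad∎$$

### D. Proof of Lemma 4

Suppose that the sum vanishes for all admissible choices. Fix a positive $\alpha\in\mathcal N$. A finite union of proper subspaces cannot cover $\mathcal N$, so some $v\in\mathcal N$ has ratios $\lambda_k=v_k/\alpha_k$ that differ between distinct classes.

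For small $x$, the vector $\alpha-xv$ is positive and belongs to $\mathcal N$. Use it in the denominator, with $b=\alpha$. This gives

$$\sum_k\frac{\ell_k\alpha_k}{1-x\lambda_k}=0.$$

Expanding in $x$ yields $\sum_k\ell_k\alpha_k\lambda_k^j=0$ for all $j\ge0$. The Vandermonde matrix of the distinct ratios is invertible, so (4) holds and $\ell$ is pairwise. ∎

### E. Proof of Lemma 5

(i) The rows of (12) sum to zero. For distinct indices $r,r'$, the weights between their copies are

$$\tfrac{\alpha_k}2\big(|(L_0)_{rr'}|\pm(W_k)_{rr'}\big).$$

When $r,r'\ne0$, the two terms have equal absolute value, so these weights are nonnegative.

The entries of $\Omega f=\sqrt DU\Xi(\mathbf e_1+\eta\mathbf e_t)$ have absolute value at most $5/4$ by (11). Hence $|(W_k)_{0r}|\le5/32$ for $r\ne0$, and every weight between $0^\pm$ and $r^\pm$ is at least $3\alpha_k/64$.

The weight between $r^+$ and $r^-$ is $\frac{\alpha_k}2(W_k-L_0)_{rr}$. For $r\ne0$, it is at least $\frac{\alpha_k}2(1-\|I-\Xi\|_\infty-\frac14)>0$. For $r=0$, it equals the expression in (ii), which is at least $\alpha_km/3$. All weights are therefore nonnegative.

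The degree of $r^\pm$ is at most $\alpha_k$ for $r\ne0$. The degree of $0^\pm$ is at most $m\alpha_k$ before the leaves are attached, and at most $2m\alpha_k$ afterwards. Every node $i\ne0^+$ is thus joined to $0^+$ by an edge carrying at least $3/64$ of its degree. Consequently

$$x^\top L_kx\ge\tfrac3{64}\sum_i(L_k)_{ii}(x_i-x_{0^+})^2.$$

This proves connectivity and bounds the normalized spectral gap below by $3/64>1/25$.

(ii) The weight of $e_0$ was computed above. Every other weight vector is a linear combination of $\alpha$ and $(\alpha_k\beta_k)_k=b$, so it lies in $\mathcal N$.

(iii) The leaf increments are independent of all other differences, and their law does not depend on $(\eta,\phi)$. The quadratic form of (12) is

$$\tfrac{\alpha_k}2(x^++x^-)^\top L_0(x^++x^-)+\tfrac{\alpha_k}2(x^+-x^-)^\top W_k(x^+-x^-).$$

The symmetric part is therefore independent of the antisymmetric part and carries no information about $(\eta,\phi)$. Write $(u,Z)=\sqrt{\alpha_k/2}\,(x^+-x^-)$, which has precision $W_k$.

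Since $f^\top\Omega f=D(\Xi_{11}+\Xi_{tt}+2\eta\Xi_{1t})\le2D$, the marginal precision of $u$ is

$$(W_k)_{00}-\beta_k^2f^\top\Omega f=m-\beta_k^2D(\Xi_{11}+\Xi_{tt}+2\Xi_{1t})\ge m/2.$$

It does not depend on $(\eta,\phi)$. Given $u$, the vector $Z$ has law $N(\beta_kuf,\ I+UBU^\top)$. Setting $\mu=\beta_k\sqrt D\,u$ gives (13), with $\operatorname{Var}\mu\le1/64$. If $\beta_k=0$, then $u$ is one more uninformative independent component. ∎

### F. Proof of Lemma 6

Index the samples by $i\in[N]$. View $(Z_{aji})$ as a matrix with $m=tD$ rows $(a,j)$ and $N$ columns. Put

$$\tau^2=4\log p,\qquad\omega=\tau/\sqrt D,\qquad q=2\omega^2,\qquad\varrho=Nmq^2=\frac{64Nt\log^2p}{D}.$$

For small $c_0$, the hypothesis implies

$$Nt\le p,\quad 4\omega^2\le1,\quad mq\ge1,\quad\varrho\le64c_0,\quad N(16\varrho)^t\le c_0, \tag{18}$$

and it forces $p\to\infty$ as $c_0\to0$.

*Reduction to signs.* Let $\bar v_{ai}$ be $v_{ai}$ clipped to $[-\tau,\tau]$. Each $v_{ai}$ has variance at most one. So clipping changes the data with probability at most $2Nte^{-\tau^2/2}\le2/p$.

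Given $(\eta,\phi,\mu,v)$, draw independent signs $Y_{aji}$ with means $\phi_{aj}\bar v_{ai}/\tau$. Put $Z'_{aji}=\omega Y_{aji}+\xi_{aji}$. For an entry whose sign has mean $y$, the $\chi^2$ divergence of the conditional law of $Z'_{aji}$ from $N(\omega y,1)$ is

$$\mathbb E\,e^{\omega^2(Y-y)(Y'-y)}-1\le\omega^4.$$

Here $Y,Y'$ are independent copies, and we used $e^x\le1+x+x^2$ for $|x|\le1$.

The total Kullback–Leibler divergence is thus at most $Nm\omega^4=\varrho/4$. By Pinsker's inequality, replacing $(\mu,Z)$ by $(\mu,Z')$ changes the law under either hypothesis by at most $2/p+\sqrt{\varrho/8}$ in total variation.

*Reduction to erasures.* We use the strong data-processing inequality for the binary symmetric channel [18]. If a sign $Y$ is flipped independently with probability $\delta$, then the output has mutual information at most $(1-2\delta)^2I(V;Y)$ with any variable $V$ that is independent of the flip jointly with $Y$.

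For one entry, $|Z'|$ is independent of $Y$ and of all other observations. Given $|Z'|$, the sign of $Z'$ is the output of such a channel with $1-2\delta=\tanh(\omega|Z'|)$. Moreover,

$$\mathbb E\tanh^2(\omega|Z'|)\le\omega^2(1+\omega^2)\le q.$$

If $\mathcal O$ denotes the other observations, it follows that

$$I(\eta;\mathcal O,Z')\le I(\eta;\mathcal O)+q\,I(\eta;Y\mid\mathcal O).$$

The right side is exactly the information obtained when $Y$ is revealed with probability $q$ and erased otherwise. Replacing the entries one at a time, as in [13], gives

$$I(\eta;\mu,Z')\le I(\eta;\mu,\mathcal S,Y_{\mathcal S}), \tag{19}$$

where $\mathcal S$ contains each entry independently with probability $q$.

*When the revealed signs carry no information.* Regard $\mathcal S$ as a bipartite graph between rows and columns. A row of degree one reveals a uniform sign independent of everything else, because its $\phi_{aj}$ appears nowhere else. Delete all rows of degree at most one. Given $(\mathcal S,\mu,\eta)$, the observations in different remaining components are independent.

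Suppose that a component contains no row from some layer $a_0$. Since $B$ is tridiagonal, the vectors $(v_{ai})_{a<a_0}$ and $(v_{ai})_{a>a_0}$ are independent given $(\mu,\eta)$. The law of the first does not involve $\eta$. Negating the second turns its law under $\eta$ into its law under $-\eta$.

Now negate both $v_{ai}$ and $\phi_{aj}$ for all $a>a_0$ within this component. This preserves the law of $\phi$. It also preserves every product $\phi_{aj}\bar v_{ai}$ on the component, because clipping is odd. The observations in this component therefore have the same law under both hypotheses.

Let $\mathcal B$ be the event that some remaining component contains rows from all $t$ layers. We have shown that the right side of (19) is at most $\mathbb P(\mathcal B)\log2$.

*Probability of $\mathcal B$.* The expected number of cycles in $\mathcal S$ is at most

$$\sum_{r\ge2}(Nmq^2)^r\le2\varrho^2.$$

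If there is no cycle, a component with at least $t$ rows of degree at least two has at least $t+1$ columns. Growing a subtree from one column, one new column at a time, gives a tree with exactly $t+1$ columns and $r\le t$ rows.

Such a tree has $t+r\le2t$ edges, so it has one of at most $16^t$ rooted plane shapes. Because $mq\ge1$, the expected number of copies of each shape is at most

$$N^{t+1}m^rq^{t+r}\le N\varrho^t.$$

Hence $\mathbb P(\mathcal B)\le2\varrho^2+N(16\varrho)^t$.

Finally, Pinsker's inequality bounds the total variation distance between the two laws of $(\mu,Z')$ by $\sqrt{2I(\eta;\mu,Z')}$. The distance between the original laws is therefore at most

$$\frac4p+\sqrt{\frac\varrho2}+\sqrt{2\big(2\varrho^2+N(16\varrho)^t\big)}.$$

By (18), this is less than $1/3$ when $c_0$ is a sufficiently small absolute constant. ∎
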